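\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,dsfont}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\UU}{\mathbb U}
\newcommand{\KK}{\mathbb K}
\newcommand{\VV}{\mathbb V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lg}{\mathrm L}
\newcommand{\wX}{\widetilde X}
\newcommand{\one}{\mathds 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

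\begin{document}

\title{Nearly Optimal Strong Rates for a Space-Time Discretization of the Controlled Stochastic Heat Equation with Convex Control Constraints and Rough Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite element, implicit Euler discretization of a linear-quadratic control problem for the stochastic heat equation on a convex polytope of dimension $d\le3$. The values of the control may be restricted to an arbitrary closed convex subset of $L^2$, and are discretized variationally in space. Suppose that the initial and target states lie in $H^1_0\cap H^2$, and that the target and the additive noise coefficient are deterministic and Lipschitz in time. At grid times bounded away from the final time, we prove the strong rate $h^2+\tau\log(1/\tau)$ for the optimal control, both for trace-class noise and for space-time white noise with $d=1$. For white noise with $d=2,3$, an infinite constant has to be removed from the cost. The controls then converge with rate $h^2+\tau$ up to logarithms, and with rate $h^{3/2}+\tau^{3/4}$, respectively. These exponents are optimal for methods based on Wiener increments and on linear elements on quasi-uniform meshes.
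\end{abstract}

\noindent{\bf Keywords:} Strong error estimate, stochastic linear quadratic problem, convex control constraint, space-time white noise, time change

\medskip
\noindent{\bf AMS 2020 subject classification:} 49J20, 60H35, 65M60, 93E20

\section{Introduction}

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded convex polytope, and let $T>0$, $\alpha\ge0$. We fix deterministic data $X_0\in\mathbb H^1_0\cap\mathbb H^2$ and $\wX\in C([0,T];\mathbb H^1_0\cap\mathbb H^2)$, and a proper, convex, lower semicontinuous function $\varphi:\LL\to(-\infty,\infty]$. The object to be approximated is the adapted, $\LL$-valued control $U^*$ which minimizes
\begin{equation}\label{cost}
\cJ(X,U)=\frac12\E\Big[\int_0^T\|X(t)-\wX(t)\|_{\LL}^2+\|U(t)\|_{\LL}^2+2\varphi(U(t))\rd t+\alpha\|X(T)-\wX(T)\|_{\LL}^2\Big]
\end{equation}
subject to the stochastic heat equation ({\bf SPDE}) with homogeneous Dirichlet condition
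\begin{equation}\label{spde}
\mathrm dX(t)=[\Delta X(t)+U(t)]\rd t+\sigma(t)\rd W(t),\qquad X(0)=X_0 .
\end{equation}
Here $W$ is a cylindrical Wiener process on a separable Hilbert space $\KK$, and $\sigma(t):\KK\to\LL$ is bounded. Finite-dimensional noise and space-time white noise ($\KK=\LL$, $\sigma=\one$) are both included. We call this problem {\bf SLQ}. If $\varphi$ is the indicator function of a closed convex set, it imposes a control constraint, for example on point values, on a norm, or on the gradient. The $L^1$-norm and the total variation are also admissible.

For trace-class noise, the optimal pair $(X^*,U^*)$ is characterized by the backward equation ({\bf BSPDE})
\begin{equation}\label{bspde}
\mathrm dY(t)=[-\Delta Y(t)+X^*(t)-\wX(t)]\rd t+Z(t)\rd W(t),\qquad Y(T)=-\alpha\big(X^*(T)-\wX(T)\big),
\end{equation}
and the maximum principle
\begin{equation}\label{prox}
U^*(t)=P(Y(t)),\qquad P(y):=\operatorname*{argmin}_{u\in\LL}\Big\{\frac12\|u-y\|_{\LL}^2+\varphi(u)\Big\}.
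\end{equation}

For $\varphi=0$ and finite-dimensional noise with coefficients in $\mathbb H^1_0\cap\mathbb H^2$, Prohl and Wang \cite{PW21} proved the strong rate $h+\tau^{1/2}$ for a finite element, implicit Euler discretization of {\bf SLQ}. The best rate for this problem that we know of in the literature is $h^2+\tau$, from their later work \cite{PW24}. Its temporal part is obtained through the Riccati equation, for unconstrained controls, a scalar Wiener process, and a deterministic $\sigma\in C([0,T];\mathbb H^1_0)\cap L^2(0,T;\mathbb H^2)$ which is Lipschitz in time. For a constrained problem with multiplicative noise, Li and Zhou \cite{LZ21} obtain $h^2+\tau^{1/2}$. Rough noise has been studied in the form of boundary noise, where the rates in \cite{BST,ZL23} are almost $h^{1/2}+\tau^{1/4}$.

Our first goal is to reach order one in time, up to a logarithm, for \emph{every} $\varphi$. No Riccati equation is available here. Moreover, $P$ is merely a Lipschitz map on $\LL$, so It\^o's formula does not apply to $U^*=P(Y)$. In Section~\ref{sec:reg} we instead compare {\bf SLQ} with a copy of itself, driven by a time-changed Wiener process. This shows that conditional expectations of $U^*$ are more regular in time than $U^*$. The noise may be degenerate, and the constants depend on $\varphi$ only through $\|P(0)\|_{\LL}$.

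Our second goal is to remove the spatial smoothness of the noise. For white noise and $d=1$, standard discretizations of the state equation are limited to the rate $h^{1/2}+\tau^{1/4}$; see \cite{DG01}. For $d=2,3$ the state is not $\LL$-valued, and \eqref{cost} has to be understood up to an infinite constant. The discrete controls converge quickly in all these cases. Suppose that $\sigma$ is deterministic, and that $\sigma$ and $\wX$ are Lipschitz in time. Theorem~\ref{main} then gives the following root mean square errors for the control, at grid times bounded away from $T$, and at all grid times if $\alpha=0$. We write $\eps=h^2+\tau$ and $\Lg(y)=\log(e+1/y)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
noise & arbitrary $\varphi$ & $\varphi=0$\\ \hline
trace class, $d\le3$; or white, $d=1$ & $h^2+\tau\Lg(\tau)$ & $h^2+\tau$\\
white, $d=2$ & $\eps\Lg(\eps)+\tau\Lg(\tau)^{3/2}$ & $\eps\Lg(\eps)$\\
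white, $d=3$ & $h^{3/2}+\tau^{3/4}$ & $h^{3/2}+\tau^{3/4}$
\end{tabular}
\end{center}
The same rates hold between grid times for an adapted interpolant. The theorem also admits random $\sigma$, of a specified form if $\varphi$ is arbitrary, with an additional term for the sampling of the data. Our last goal is to show that none of these exponents can be improved by methods that use Wiener increments and linear elements on quasi-uniform meshes. We do not know whether the additional logarithm for general $\varphi$ is necessary. As in the error analysis of \cite{PW21}, conditional expectations in the scheme are taken to be exact.

Several tools come from earlier work. The variational discretization of the control is due to Hinze \cite{Hinze}. Zhou and Li \cite{ZL23} write the adjoint state as a conditional expectation of a pathwise adjoint, as we do. Time changes of Brownian motion were used in \cite{BCQ} to prove time regularity of value functions. Our dyadic decomposition is that of the stochastic sewing lemma \cite{Le}, which was applied to quadrature errors under nondegenerate noise in \cite{BDG}. For uncontrolled equations, faster convergence after removal of the stochastic convolution is exploited, for example, in \cite{AGK}.

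Section~\ref{pre} contains notation, semigroup estimates and a stability lemma. Section~\ref{sec:reg} treats the time regularity of $U^*$. The discretization and the error estimates are in Section~\ref{sec:rate}, and the lower bounds are in Section~\ref{sec:lower}.

\section{Preliminaries}\label{pre}

\subsection{Notation --- noise, assumptions and meshes}

We write $\|\cdot\|$ for the norm of $\LL=L^2(D)$ and for the operator norm, and $(\cdot,\cdot)$ for the scalar product. Let $\mathbb F=\{\cF_t\}$ be the augmented filtration of $W$, and set $\E_t=\E[\,\cdot\,|\cF_t]$ and $\|\xi\|_\Omega=(\E\|\xi\|^2)^{1/2}$. The space of controls is $\UU=L^2_{\mathbb F}(\Omega;L^2(0,T;\LL))$. Let $A=-\Delta$ with domain $\mathbb H^1_0\cap\mathbb H^2$, and $S(t)=e^{-tA}$. The eigenpairs $(\lambda_k,\phi_k)$ of $A$ satisfy $ck^{2/d}\le\lambda_k\le Ck^{2/d}$.

By $\|\cdot\|_p$ we denote the norm of the Schatten class $\cL_p$. Thus $\cL_2$ consists of the Hilbert--Schmidt operators, and $\cL_\infty$ stands for all bounded operators. Throughout, we assume:

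\medskip\noindent{\bf (A)} $\sigma$ is strongly progressively measurable, and $\sup_{t\in[0,T]}\E\|\sigma(t)\|_p^2<\infty$ for some $p\in[2,\infty]$.

\medskip\noindent We put
\[
\frac1q=\frac12-\frac1p,\qquad \gamma=\frac d{2q}\in\Big[0,\frac34\Big].
\]
Trace-class noise has $\gamma=0$, and white noise has $\gamma=d/4$. The main theorem requires one of two further conditions.

\medskip\noindent{\bf (B1)} $\varphi$ is arbitrary, and $\sigma(t)=\Sigma(t,\Gamma W(t))$, where $\Gamma:\KK\to\KK$ is Hilbert--Schmidt and $\Sigma:[0,T]\times\KK\to\cL_p$ is Lipschitz. This includes every deterministic Lipschitz $\sigma:[0,T]\to\cL_p$.

\medskip\noindent{\bf (B2)} $\sigma$ is arbitrary, and $\varphi$ is the indicator function of a closed subspace of $\LL$. This includes $\varphi=0$.

\medskip For a deterministic operator-valued function $F$, let $|F|_q=(\int_0^T\|F(s)\|_q^2\rd s)^{1/2}$. Since $\|F\sigma\|_2\le\|F\|_q\|\sigma\|_p$ and $\|F\|\le\|F\|_q$, we have
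\begin{equation}\label{ito}
\Big\|\int_0^tF(s)\sigma(s)\rd W(s)\Big\|_\Omega\le C|F|_q,\qquad
\Big\|\int_0^TF(s)U(s)\rd s\Big\|_\Omega\le|F|_q\Big(\int_0^T\|U(s)\|_\Omega^2\rd s\Big)^{1/2}.
\end{equation}

Rates are expressed by the following functions of $y\in(0,2T]$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc}
 & $\gamma<\frac12$ & $\gamma=\frac12$ & $\gamma>\frac12$\\ \hline
$m(y)$ & $1$ & $\Lg(y)^{1/2}$ & $y^{1/2-\gamma}$\\
$\rho(y)$ & $y$ & $y\Lg(y)$ & $y^{3/2-\gamma}$\\
$\rho_*(y)$ & $y\Lg(y)$ & $y\Lg(y)^{3/2}$ & $y^{3/2-\gamma}$
\end{tabular}
\end{center}
The function $m$ is nonincreasing, with $c\le m(y)\le Cy^{-\gamma}$. The functions $ym(y)$, $\rho$ and $\rho_*$ are increasing, and $\rho\le\rho_*$. For $0<y\le T$, direct computation gives
\begin{equation}\label{elem}
\begin{gathered}
\int_y^{2T}x^{-2\gamma}\rd x+\frac1y\int_0^ym(x)^2\rd x\le Cm(y)^2,\qquad
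ym(y)+y\int_y^{2T}x^{-1/2-\gamma}\rd x\le C\rho(y),\\
\int_0^T\min\{1,y/x\}\,m(x)\rd x+y\sum_{i\ge0:\ 2^iy\le T}m(2^iy)\le C\rho_*(y).
\end{gathered}
\end{equation}

Consider a shape-regular family of triangulations of $D$ with mesh size $h$. Let $\VV_h^1\subset\mathbb H^1_0$ and $\VV_h^0\subset\LL$ be the spaces of piecewise affine and piecewise constant functions, with $\LL$-projections $\Pi_h^1$ and $\Pi_h^0$. Let $\Delta_h$ be the discrete Laplacian on $\VV_h^1$. We set $\tau=T/N$, $t_k=k\tau$ for all $k\ge0$, $I_n=[t_n,t_{n+1})$, and
\[
R=(\one-\tau\Delta_h)^{-1}\Pi_h^1,\qquad \eps=h^2+\tau .
\]
We assume $\eps\le\min\{1,T\}$; no coupling of $h$ and $\tau$ is needed. Constants may depend on $D,T,\alpha,p$, the shape regularity, and the data $X_0,\wX,\sigma$. They depend on $\varphi$ only through $\|P(0)\|$.

\subsection{The heat semigroup --- error bounds in Schatten norms}

We use the classical estimates \cite[Theorems 7.7 and 7.8]{Thomee}
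\begin{equation}\label{thomee}
\|S(t_k)-R^k\|\le C\eps/t_k,\qquad \|(S(t_k)-R^k)v\|\le C\eps\|Av\|\qquad(k\ge1).
\end{equation}

\begin{lemma}\label{semi}
For $\beta\in[0,1]$, $y>0$ and $k\ge1$,
\[
\|A^\beta S(y)\|_q\le Cy^{-\beta-\gamma},\qquad\|R^k\|_q\le Ct_k^{-\gamma}.
\]
If $0<y\le t_k\le y+4\tau$, then
\[
\|S(y)-R^k\|_q\le Cf(y),\quad\text{where } f(y):=\min\{1,\eps/y\}\,y^{-\gamma},
\]
and $\|(S(y)-R^k)v\|\le C\eps\|Av\|$. The bounds in $\|\cdot\|_q$ also hold in the operator norm, with $\gamma$ replaced by $0$.
\end{lemma}

\begin{proof}
The operator norm is the case $q=\infty$. For $q<\infty$ we have $\sum_j(1+y\lambda_j)^{-q}\le Cy^{-d/2}$, because $q\ge2>d/2$. The eigenvalues of $-\Delta_h$ dominate those of $A$. Moreover $e^{-y\lambda}\le(1+y\lambda)^{-1}$ and $(1+\tau\lambda)^{-k}\le(1+t_k\lambda)^{-1}$. Together with $\|A^\beta S(y/2)\|\le Cy^{-\beta}$, this gives the first two bounds. They imply the third one for $y\le2\eps$.

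If $y>2\eps$, then $k\ge2$. With $i=\lfloor k/2\rfloor$ and $l=k-i$, write
\[
S(t_k)-R^k=S(t_i)\big(S(t_l)-R^l\big)+\big(S(t_i)-R^i\big)R^l .
\]
By \eqref{thomee}, its $\cL_q$-norm is at most $C\eps y^{-1-\gamma}$. Also $\|S(y)-S(t_k)\|_q\le C\tau y^{-1-\gamma}$. The last bound follows from \eqref{thomee} and $\|(S(y)-S(t_k))v\|\le4\tau\|Av\|$.
\end{proof}

\subsection{Problem {\bf SLQ} --- reduced functional and stability}

The solution of \eqref{spde} is
\begin{equation}\label{mild}
X(t)=S(t)X_0+\int_0^tS(t-s)U(s)\rd s+G(t),\qquad G(t)=\int_0^tS(t-s)\sigma(s)\rd W(s).
\end{equation}
Since $A^{-1}\in\cL_2$, the process $G$ takes values in the dual of $\mathbb H^1_0\cap\mathbb H^2$. If $\gamma<\frac12$, then $\sup_t\|G(t)\|_\Omega<\infty$. Define
\begin{equation}\label{B}
\begin{aligned}
B(t,s)&=\int_{t\vee s}^TS(2r-t-s)\rd r+\alpha S(2T-t-s)\\
&=\frac12\int_{|t-s|}^{2T-t-s}S(y)\rd y+\alpha S(2T-t-s),
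\end{aligned}
\end{equation}
and let $\cB U(t)=\int_0^TB(t,s)U(s)\rd s$. Further, put
\begin{align*}
b(t)&=B(t,0)X_0-\int_t^TS(r-t)\wX(r)\rd r-\alpha S(T-t)\wX(T),\\
\zeta(t)&=b(t)+\int_0^tB(t,s)\sigma(s)\rd W(s).
\end{align*}
Suppose first that $\gamma<\frac12$. Insert \eqref{mild} into \eqref{cost}. Since $U$ is adapted and $\E_tG(r)=\int_0^tS(r-s)\sigma(s)\rd W(s)$ for $r\ge t$, the cost equals
\begin{equation}\label{red}
\widehat\cJ(U)=\E\int_0^T\frac12\big(U+\cB U,U\big)+(\zeta,U)+\varphi(U)\rd t
\end{equation}
plus a constant independent of $U$. The operator $\cB$ is symmetric and nonnegative on $L^2(0,T;\LL)$, because it represents the quadratic part of the state cost.

For $\gamma\ge\frac12$ the constant may be infinite, and \emph{we define {\bf SLQ} as the minimization of \eqref{red} over $\UU$}. Remark~\ref{ren} explains this choice.

The function $b$ is Lipschitz in $\LL$, and $Ab$ is bounded. Write $x=|t-s|$ and $y=2T-t-s$, and define $x',y'$ in the same way from $(t',s')$. By \eqref{B} and Lemma~\ref{semi},
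\begin{gather}
\|B(t,s)\|\le M:=T+\alpha,\qquad \|B(t,s)\|_q\le C+C\alpha y^{-\gamma},\qquad |B(t,\cdot)|_q\le C+C\alpha\, m(T-t),\label{B1}\\
\|B(t',s')-B(t,s)\|_q\le C\Big|\int_x^{x'}z^{-\gamma}\rd z\Big|+C|y'-y|\,(y\wedge y')^{-1-\gamma}.\label{B2}
\end{gather}
In particular $\|\zeta(t)\|_\Omega\le Cm(T-t)$, so that $\zeta\in\UU$ for every $\gamma\le\frac34$.

The functional \eqref{red} is proper, strongly convex and lower semicontinuous, so it has a unique minimizer $U^*$. The proximal map of $U\mapsto\E\int_0^T\varphi(U)\rd t$ acts pointwise. Hence $U^*$ is characterized by
\begin{equation}\label{opt}
U^*(t)=P(Y(t)),\qquad Y(t)=-\zeta(t)-\E_t\,\cB U^*(t).
\end{equation}
We use these formulas to define $Y(t)$ and $U^*(t)$ for every $t\in[0,T)$. For $p=2$, the process $Y$ is the first component of the mild solution of \eqref{bspde}. We recall that
\begin{equation}\label{firm}
\|P(v)-P(w)\|^2\le\big(v-w,P(v)-P(w)\big);
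\end{equation}
in particular, $P$ is $1$-Lipschitz.

The next lemma applies to both the continuous and the discrete problem.

\begin{lemma}\label{stab}
Let $\mu$ be Lebesgue measure on $\mathbb T=[0,T)$, or $\tau$ times counting measure on $\mathbb T=\{t_0,\dots,t_{N-1}\}$. Let $K(t,s)$ be a deterministic kernel with $\|K(t,s)\|\le M$, whose integral operator $\mathcal K$ on $L^2(\mu;\LL)$ is nonnegative. For $i=1,2$, let $Y^i,\zeta^i$ be square integrable processes, adapted to a filtration $\{\mathcal G_t\}$, such that
\[
U^i=P(Y^i),\qquad Y^i(t)=-\zeta^i(t)-\E[\mathcal KU^i(t)\,|\,\mathcal G_t]\qquad\forall\,t\in\mathbb T .
\]
Put $z=\zeta^1-\zeta^2$ and $\bar z=\int\|z\|_\Omega\rd\mu$. Then
\[
\int\|U^1-U^2\|_\Omega\rd\mu\le(1+MT)\bar z,\qquad \|Y^1(t)-Y^2(t)\|_\Omega\le\|z(t)\|_\Omega+M(1+MT)\bar z .
\]
\end{lemma}

\begin{proof}
Let $V=P(Y^2-z)$ and $e=U^1-V$. Then $\|V(t)-U^2(t)\|_\Omega\le\|z(t)\|_\Omega$, and $Y^1-(Y^2-z)=-\E[\mathcal K(U^1-U^2)|\mathcal G_t]$. Since $e$ is adapted, \eqref{firm} gives
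\[
\int\|e\|_\Omega^2\rd\mu\le-\E\int\big(\mathcal Ke+\mathcal K(V-U^2),e\big)\rd\mu\le M\bar z\int\|e\|_\Omega\rd\mu .
\]
By the Cauchy--Schwarz inequality, $\int\|e\|_\Omega\rd\mu\le MT\bar z$. This proves the first bound. The second follows by subtracting the equations for $Y^1$ and $Y^2$.
\end{proof}

Comparing \eqref{opt} with $Y^2=0$, $\zeta^2=-\cB P(0)$, we obtain
\begin{equation}\label{apriori}
\|Y(t)\|_\Omega+\|U^*(t)\|_\Omega\le Cm(T-t),\qquad\|U^*\|_\UU\le C .
\end{equation}

\begin{remark}\label{ren}
Compose $\sigma$ with the projection onto $\operatorname{span}\{\phi_1,\dots,\phi_k\}$. Then the constant in the cost is finite, and $\zeta-b$ is replaced by its projection. By Lemma~\ref{stab} and dominated convergence, the corresponding minimizers of \eqref{cost} converge to $U^*(t)$ in $\|\cdot\|_\Omega$ as $k\to\infty$, for every $t<T$.
\end{remark}

\section{Time regularity of the optimal control}\label{sec:reg}

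For $s\in I_j$, let
\[
\overline U(s)=U^*(t_j),\qquad\eta(s)=U^*(s)-\overline U(s).
\]
For $\gamma<\frac12$, the mean square bound for $\eta$ is of order $\tau^{1/2}$. The main result of this section, Proposition~\ref{quad}, shows that time integrals of $\eta$ are almost of order $\tau$.

\subsection{Mean square bounds for temporal increments}

\begin{lemma}\label{incr}
For $s\in I_j$ with $j\le N-2$, we can write $Y(s)-Y(t_j)=\cD(s)+\cM(s)$, where $\cM(s)$ is $\cF_s$-measurable, $\E_{t_j}\cM(s)=0$, and
\[
\int_0^{T-\tau}\|\cD(s)\|_\Omega\rd s\le C\rho(\tau),\qquad\int_0^{T-\tau}\|\cM(s)\|_\Omega^2\rd s\le C\tau m(\tau)^2 .
\]
Moreover,
\begin{equation}\label{eta}
\int_0^T\|\eta(s)\|_\Omega^2\rd s\le C\tau m(\tau)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{opt}, we may take
\begin{align*}
\cM(s)&=-\int_{t_j}^sB(s,r)\sigma(r)\rd W(r)-(\E_s-\E_{t_j})\cB U^*(t_j),\\
\cD(s)&=b(t_j)-b(s)-\int_0^{t_j}[B(s,r)-B(t_j,r)]\sigma(r)\rd W(r)-\E_s[\cB U^*(s)-\cB U^*(t_j)].
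\end{align*}
Since $\gamma<1$, \eqref{B2} gives
\[
\|B(s,r)-B(t_j,r)\|_q\le C\tau(|s-r|+\tau)^{-\gamma}+C\tau(2T-s-r)^{-1-\gamma}.
\]
By \eqref{ito} and \eqref{apriori}, it follows that $\|\cD(s)\|_\Omega\le C\tau[m(\tau)+(T-s)^{-1/2-\gamma}]$. With \eqref{elem}, this gives the stated bound for $\cD$, and also $\int_0^{T-\tau}\|\cD\|_\Omega^2\rd s\le C\tau m(\tau)^2$.

The It\^o integral in $\cM(s)$ has second moment at most $C\tau(T-s)^{-2\gamma}$. For the other term, orthogonality of martingale increments gives
\[
\sum_j\int_{I_j}\|(\E_s-\E_{t_j})\cB U^*(t_j)\|_\Omega^2\rd s\le\tau M^2T\int_0^T\sum_j\|(\E_{t_{j+1}}-\E_{t_j})U^*(r)\|_\Omega^2\rd r\le C\tau .
\]
This proves the bound for $\cM$. Finally, \eqref{eta} follows on $[0,T-\tau)$ because $P$ is $1$-Lipschitz, and on $I_{N-1}$ from \eqref{apriori} and \eqref{elem}.
\end{proof}

\subsection{Conditional increments --- the role of a time change}

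\begin{lemma}\label{time}
Assume {\bf (B1)}. Let $0<\ell\le\min\{t,(T-t)/2\}$ and $0\le a\le\ell/2$. Then
\[
\big\|\E_{t-\ell}[U^*(t+a)-U^*(t)]\big\|_\Omega\le Ca\,\ell^{-1/2}(T-t)^{-\gamma}.
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $J=[t-\ell,t+\ell]$, and define
\[
\theta(r)=r+a\max\{0,1-|r-t|/\ell\}.
\]
This is a piecewise affine bijection of $[0,T]$. It is the identity outside $J$, and satisfies $\theta(t)=t+a$ and $|\theta'-1|\le a/\ell\le\frac12$. The process
\[
\widehat W(r)=\int_0^{\theta(r)}\theta'(\theta^{-1}(s))^{-1/2}\rd W(s)
\]
is a cylindrical Wiener process with augmented filtration $\{\cF_{\theta(r)}\}$, and $\mathrm dW(\theta(r))=\sqrt{\theta'(r)}\rd\widehat W(r)$.

Consider {\bf SLQ} with $W$ replaced by $\widehat W$, and $\sigma$ replaced by $\widehat\sigma(r)=\Sigma(r,\Gamma\widehat W(r))$. Denote the processes in \eqref{opt} for this problem by $\widehat\zeta,\widehat Y,\widehat U$. By uniqueness, $\widehat U(t)$ is the same measurable functional of $\widehat W$ as $U^*(t)$ is of $W$. Since $\widehat W=W$ on $[0,t-\ell]$, we have $\E_{t-\ell}\widehat U(t)=\E_{t-\ell}U^*(t)$. It therefore suffices to prove
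\begin{equation}\label{couple}
\|Y(\theta(t))-\widehat Y(t)\|_\Omega\le Ca\,\ell^{-1/2}(T-t)^{-\gamma}.
\end{equation}

\medskip\noindent{\bf Step 2.} Put $B^\theta(r,s)=B(\theta(r),\theta(s))$. We claim that, for all $r\in[0,T)$,
\begin{equation}\label{kerth}
\big|(\theta'-1)B^\theta(r,\cdot)\big|_q+\big|B^\theta(r,\cdot)-B(r,\cdot)\big|_q\le Ca\,\ell^{-1/2}(T-t)^{-\gamma}.
\end{equation}
In the first term only $s\in J$ contributes, and there $T-\theta(s)\ge(T-t)/2$. So \eqref{B1} gives the bound.

The second kernel vanishes unless $r\in J$ or $s\in J$, and in that case $y=2T-r-s\ge(T-t)/2$. Let $x=|r-s|$, and let $x',y'$ belong to $(\theta(r),\theta(s))$. Then
\[
x'\ge x/2,\qquad y'\ge y/2,\qquad|x'-x|\le a\min\{1,x/\ell\},\qquad|y'-y|\le2a .
\]
By \eqref{B2},
\[
\|B^\theta(r,s)-B(r,s)\|_q\le Ca\min\{1,x/\ell\}\,x^{-\gamma}+Ca\,y^{-1-\gamma}.
\]
Now $x^{-\gamma}\le Cx^{-1}$, and
\[
\int_0^\infty\min\{1,x/\ell\}^2x^{-2}\rd x=\frac2\ell,\qquad\int_{(T-t)/2}^\infty y^{-2-2\gamma}\rd y\le C\ell^{-1}(T-t)^{-2\gamma}.
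\]
This proves \eqref{kerth}.

\medskip\noindent{\bf Step 3.} A change of variables in \eqref{opt} gives
\[
Y(\theta(r))=-\widehat\zeta(r)-z(r)-\E_{\theta(r)}\int_0^TB(r,s)P\big(Y(\theta(s))\big)\rd s,
\]
where
\begin{align*}
z(r)={}&b(\theta(r))-b(r)+\int_0^r\big[\sqrt{\theta'(s)}B^\theta(r,s)-B(r,s)\big]\sigma(\theta(s))\rd\widehat W(s)\\
&+\E_{\theta(r)}\int_0^T\big[\theta'(s)B^\theta(r,s)-B(r,s)\big]U^*(\theta(s))\rd s\\
&+\int_0^rB(r,s)\big[\sigma(\theta(s))-\widehat\sigma(s)\big]\rd\widehat W(s).
\end{align*}
The difference of the values of $b$ is at most $Ca$. The next two terms are estimated by \eqref{ito}, \eqref{apriori} and \eqref{kerth}, using $|\sqrt{\theta'}-1|\le|\theta'-1|$. For the last term, note that
\[
\E\big\|\Gamma W(\theta(s))-\Gamma\widehat W(s)\big\|_\KK^2=\|\Gamma\|_2^2\int_0^s\big(\sqrt{\theta'(u)}-1\big)^2\rd u\le Ca^2/\ell .
\]
Thus $\E\|\sigma(\theta(s))-\widehat\sigma(s)\|_p^2\le Ca^2/\ell$ by {\bf (B1)}. Together with \eqref{B1}, we arrive at
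\[
\|z(r)\|_\Omega\le Ca\,\ell^{-1/2}\big[(T-t)^{-\gamma}+m(T-r)\big].
\]
Apply Lemma~\ref{stab} to $Y\circ\theta$ and $\widehat Y$, with $\mathcal G_r=\cF_{\theta(r)}$. Since $m$ is integrable and $m(T-t)\le C(T-t)^{-\gamma}$, we obtain \eqref{couple}.
\end{proof}

\subsection{A quadrature estimate}

\begin{proposition}\label{quad}
Let $F$ be deterministic and strongly measurable, with $\|F(s)\|\le1$. Then
\[
\Big\|\int_0^TF(s)\eta(s)\rd s\Big\|_\Omega\le
\begin{cases}C\rho_*(\tau)&\text{under {\bf (B1)}},\\ C\rho(\tau)&\text{under {\bf (B2)}}.\end{cases}
\]
\end{proposition}

\begin{proof}
By \eqref{eta}, a single interval $I_j$ contributes at most $C\tau m(\tau)\le C\rho(\tau)$. We may therefore discard a bounded number of intervals.

\medskip\noindent{\bf Step 1.} Assume {\bf (B2)}, and discard $I_{N-1}$. The map $P$ is linear, so $\eta=P\cD+P\cM$. By Lemma~\ref{incr}, the part with $\cD$ contributes at most $C\rho(\tau)$. The random variables $\int_{I_j}FP\cM\rd s$ are martingale differences. Hence the second moment of their sum is at most $\tau\int_0^{T-\tau}\|\cM\|_\Omega^2\rd s\le C\tau^2m(\tau)^2$. This settles the case {\bf (B2)}.

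\medskip\noindent{\bf Step 2.} Assume {\bf (B1)}. Let $\nu_j=\min\{t_j,(T-t_j)/2\}$ and $\ell_i=2^i\tau$. Discard the at most five intervals with $\nu_j<2\tau$, and set all integrands below to zero on them. For $s$ in a remaining interval $I_j$, let $i(s)\ge1$ be the largest $i$ with $\ell_i\le\nu_j$. For $1\le i\le i(s)$, put
\[
u_i(s)=(\lfloor s/\ell_i\rfloor-1)\ell_i\in[0,t_j-\ell_i].
\]
Lemma~\ref{time}, with $t=t_j$, $a=s-t_j$ and $\ell=\ell_i$, gives
\begin{equation}\label{cond}
\|\E_{u_i(s)}\eta(s)\|_\Omega\le C\tau\ell_i^{-1/2}(T-s)^{-\gamma}.
\end{equation}
We decompose $\eta=\eta_\infty+\sum_{i\ge0}\eta_i$, where
\[
\eta_\infty=\E_{u_{i(s)}}\eta,\qquad\eta_0=\eta-\E_{u_1}\eta,\qquad\eta_i=1_{\{i<i(s)\}}(\E_{u_i}-\E_{u_{i+1}})\eta\quad(i\ge1).
\]
Since $\ell_{i(s)}\ge\frac14\min\{s,T-s\}$, \eqref{cond} and \eqref{elem} yield $\int\|\eta_\infty\|_\Omega\rd s\le C\rho(\tau)$.

\medskip\noindent{\bf Step 3.} Fix $i\ge1$, and let $\xi_k$ be the integral of $F\eta_i$ over $[k\ell_i,(k+1)\ell_i)$. On this block $u_i=(k-1)\ell_i$, and $u_{i+1}$ is one of the constants $(k-2)\ell_i$, $(k-3)\ell_i$. Thus $\xi_k$ is a martingale increment over a subinterval of $[(k-3)\ell_i,(k-1)\ell_i]$. In particular, $\xi_k$ and $\xi_{k'}$ are orthogonal if $|k-k'|\ge2$. Moreover, $\eta_i(s)=0$ for $s>T-\ell_i$. Separating even and odd $k$ and using \eqref{cond}, we get
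\[
\Big\|\int F\eta_i\rd s\Big\|_\Omega^2\le2\ell_i\int\|\eta_i\|_\Omega^2\rd s\le C\tau^2\int_0^{T-\ell_i}(T-s)^{-2\gamma}\rd s\le C\tau^2m(\ell_i)^2 .
\]
The integral of $F\eta_0$ over $[k\ell_1,(k+1)\ell_1)$ is a martingale increment over $[(k-1)\ell_1,(k+1)\ell_1]\cap[0,T]$. The same argument and \eqref{eta} give
\[
\Big\|\int F\eta_0\rd s\Big\|_\Omega^2\le2\ell_1\int_0^T\|\eta\|_\Omega^2\rd s\le C\tau^2m(\tau)^2 .
\]
We take square roots and sum over all $i$ with $\ell_i\le T$. By \eqref{elem}, the sum is at most $C\rho_*(\tau)$.
\end{proof}

\section{Strong rates of convergence for the discretization of SLQ}\label{sec:rate}

\subsection{Problem {\bf SLQ}$_{h\tau}$: the scheme and its optimality condition}

Let $\sigma_\tau$ be either $\sigma$ itself, or the process equal to $\sigma(t_n)$ on $I_n$. The second choice uses only Wiener increments, and is the one in \cite{PW21}. Problem {\bf SLQ}$_{h\tau}$ is to find $U^n\in L^2_{\cF_{t_n}}(\Omega;\LL)$, $0\le n<N$, which minimize
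\[
\frac\tau2\sum_{n=1}^N\|X^n-\wX(t_n)\|_\Omega^2+\tau\sum_{n=0}^{N-1}\E\Big[\frac12\|U^n\|^2+\varphi(U^n)\Big]+\frac\alpha2\|X^N-\wX(T)\|_\Omega^2
\]
subject to
\[
[\one-\tau\Delta_h]X^{n+1}=X^n+\tau\Pi_h^1U^n+\int_{t_n}^{t_{n+1}}\Pi_h^1\sigma_\tau(s)\rd W(s),\qquad X^0=\Pi_h^1X_0 .
\]
No renormalization is needed, because $\Pi_h^1$ has finite rank. By strong convexity there is a unique minimizer, which we denote by $(X^n,U^n)$ from now on. For $t\in I_n$, define
\begin{equation}\label{Yh}
Y_{h\tau}(t)=-\E_t\Big[\tau\sum_{k=n+1}^NR^{k-n}\big(X^k-\wX(t_k)\big)+\alpha R^{N-n}\big(X^N-\wX(T)\big)\Big],
\end{equation}
and $U_{h\tau}(t)=P(Y_{h\tau}(t))$. The gradient of the state cost with respect to $U^n$ is $-\tau Y_{h\tau}(t_n)$. The optimality condition therefore reads
\[
U^n=P\big(Y_{h\tau}(t_n)\big)=U_{h\tau}(t_n).
\]
The values $Y_{h\tau}(t_n)$ solve the backward difference equation of \cite{PW21}. The process $U_{h\tau}$ is an adapted interpolant of the discrete controls, with values in the domain of $\varphi$. For $\varphi=0$ it is $\VV_h^1$-valued.

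For $t\in I_n$ and $s\in I_j$, let
\[
B_{h\tau}(t,s)=\tau\sum_{k=(n\vee j)+1}^NR^{2k-n-j}+\alpha R^{2N-n-j}.
\]
This kernel is bounded by $M$. It is nonnegative, since it represents the quadratic part of the discrete state cost. For $k\ge1$,
\begin{equation}\label{Xk}
X^k=R^kX_0+\tau\sum_{j<k}R^{k-j}U^j+G^k,\qquad G^k=\sum_{j<k}\int_{I_j}R^{k-j}\sigma_\tau(s)\rd W(s).
\end{equation}
Inserting this into \eqref{Yh} gives
\begin{equation}\label{opth}
Y_{h\tau}(t)=-\zeta_{h\tau}(t)-\E_t\Big[\tau\sum_{j=0}^{N-1}B_{h\tau}(t,t_j)U^j\Big],
\end{equation}
where, for $t\in I_n$,
\begin{align*}
b_{h\tau}(t)&=B_{h\tau}(t,0)X_0-\tau\sum_{k=n+1}^NR^{k-n}\wX(t_k)-\alpha R^{N-n}\wX(T),\\
\zeta_{h\tau}(t)&=b_{h\tau}(t)+\int_0^tB_{h\tau}(t,s)\sigma_\tau(s)\rd W(s).
\end{align*}
The error from sampling the data is measured by
\[
\omega=\sup_{t\in[0,T)}\big(\E\|\sigma(t)-\sigma_\tau(t)\|_p^2\big)^{1/2}+\sum_{n=0}^{N-1}\int_{I_n}\|\wX(t)-\wX(t_{n+1})\|\rd t .
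\]
We have $\omega\le C\tau$ if $\wX$ is Lipschitz in $\LL$, and either $\sigma_\tau=\sigma$, or $\sigma$ is deterministic and Lipschitz in $\cL_p$.

\begin{lemma}\label{cons}
Let $\psi(x)=(\int_x^{2T}f(y)^2\rd y)^{1/2}$, with $f$ from Lemma~\ref{semi}. For $t,s\in[0,T)$,
\begin{gather}
\big|B(t,\cdot)-B_{h\tau}(t,\cdot)\big|_q\le C\eps m(\eps)+C\alpha\,\psi(T-t),\label{c1}\\
\|(B-B_{h\tau})(t,s)v\|\le C\eps\|Av\|,\qquad\|b(t)-b_{h\tau}(t)\|\le C(\eps+\omega).\label{c2}
\end{gather}
The function $\psi$ is decreasing, and
\begin{equation}\label{psi}
\psi(x)\le\eps x^{-1/2-\gamma},\qquad\int_0^T\psi\rd x\le C\rho(\eps),\qquad\int_0^T\psi^2\rd x\le C\eps^{2-2\gamma}\Lg(\eps).
\end{equation}
\end{lemma}

\begin{proof}
Let $t\in I_n$ and $s\in I_j$. We read the sum in $B_{h\tau}$ as an integral over $r\in(t_{n\vee j},T]$, with integrand $R^{2k-n-j}$ for $r\in(t_{k-1},t_k]$. For $r>t\vee s$, the number $y=2r-t-s$ satisfies $0<y\le t_{2k-n-j}\le y+4\tau$, so Lemma~\ref{semi} applies. The same holds for the terminal terms, with $r=T$. The remaining range $(t_{n\vee j},t\vee s]$ has length at most $\tau$, and there $t_{2k-n-j}\ge|t-s|+\tau$. Hence
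\begin{equation}\label{c3}
\|(B-B_{h\tau})(t,s)\|_q\le C\tau(|t-s|+\tau)^{-\gamma}+C\int_{|t-s|}^{2T}f(y)\rd y+C\alpha f(2T-t-s).
\end{equation}
In $L^2(\mathrm ds)$, the first term has norm at most $C\tau m(\tau)\le C\eps m(\eps)$, and the third at most $C\alpha\psi(T-t)$. For the second, Hardy's inequality gives
\[
\int_0^{2T}\Big(\int_x^{2T}f(y)\rd y\Big)^2\rd x\le4\int_0^{2T}y^2f(y)^2\rd y\le C\eps^2m(\eps)^2 .
\]
This proves \eqref{c1}.

The same comparison, with the last bound of Lemma~\ref{semi}, proves the first part of \eqref{c2}. It covers the term with $X_0$ in $b-b_{h\tau}$. In the sum over $k$, replacing $\wX(t_k)$ by $\wX(r)$ for $r\in(t_{k-1},t_k]$ costs at most $\omega$. We then apply Lemma~\ref{semi} with $y=r-t$ for $r\in(t,T]$, and bound the range $(t_n,t]$ by $C\tau$. This proves the second part.

The first bound in \eqref{psi} follows from $f(y)\le\eps y^{-1-\gamma}$. By Fubini's theorem,
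\[
\int_0^a\psi^2\rd x=\int_0^{2T}\min\{y,a\}f(y)^2\rd y .
\]
For $a=T$ this gives the third bound. For $a=\eps$ the right-hand side is at most $C\eps^{2-2\gamma}$, so $\int_0^\eps\psi\rd x\le C\eps^{3/2-\gamma}\le C\rho(\eps)$. On $[\eps,T]$ we use the first bound and \eqref{elem}.
\end{proof}

\subsection{The error estimates}

\begin{theorem}\label{main}
Assume {\bf (A)}, and either {\bf (B1)} or {\bf (B2)}. Set
\[
\delta=\rho(\eps)+\rho_*(\tau)+\omega\quad\text{under {\bf (B1)}},\qquad\delta=\rho(\eps)+\omega\quad\text{under {\bf (B2)}}.
\]
There is a constant $C$, independent of $h$ and $\tau$, and depending on $\varphi$ only through $\|P(0)\|$, such that
\begin{align*}
{\rm(i)}\quad&\|U^*(t)-U_{h\tau}(t)\|_\Omega\le\|Y(t)-Y_{h\tau}(t)\|_\Omega\le C\delta+C\alpha\frac{\eps+\omega}{(T-t)^{1/2+\gamma}}\qquad\forall\,t\in[0,T);\\
{\rm(ii)}\quad&\int_0^T\|Y(t)-Y_{h\tau}(t)\|_\Omega\rd t+\tau\sum_{n=0}^{N-1}\|Y(t_n)-Y_{h\tau}(t_n)\|_\Omega\le C\delta;\\
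{\rm(iii)}\quad&\max_{1\le n\le N}\big\|[X^*(t_n)-G(t_n)]-[X^n-G^n]\big\|_\Omega\le C\big(\rho_*(\eps)+\omega\big).
\end{align*}
\end{theorem}

Part (i) with $\gamma=0$ or $\gamma=d/4$ gives the table in the introduction. Part (iii) shows that the state error equals the error $G(t_n)-G^n$ of the uncontrolled equation, up to a term of order $\rho_*(\eps)+\omega$.

\begin{proof}
{\bf Step 1.} We write \eqref{opt} as a perturbation of \eqref{opth}:
\begin{equation}\label{pert}
Y(t)=-\zeta_{h\tau}(t)-z(t)-\E_t\Big[\tau\sum_{j=0}^{N-1}B_{h\tau}(t,t_j)U^*(t_j)\Big].
\end{equation}
Here $z=b-b_{h\tau}+z_1+z_2+z_3+z_4$, with
\begin{align*}
z_1(t)&=\int_0^t(B-B_{h\tau})(t,s)\sigma_\tau(s)\rd W(s),&z_2(t)&=\E_t\int_0^T(B-B_{h\tau})(t,s)\overline U(s)\rd s,\\
z_3(t)&=\int_0^tB(t,s)(\sigma-\sigma_\tau)(s)\rd W(s),&z_4(t)&=\E_t\int_0^TB(t,s)\eta(s)\rd s .
\end{align*}
By \eqref{apriori} and the monotonicity of $m$, we have $\|\overline U\|_\UU^2\le C\int_0^Tm^2\rd x\le C$. Thus \eqref{ito} and \eqref{c1} bound $z_1$ and $z_2$. By \eqref{B1}, $\|z_3(t)\|_\Omega\le C\omega[1+\alpha m(T-t)]$. Proposition~\ref{quad} with $F=B(t,\cdot)/M$ gives $\|z_4(t)\|_\Omega\le C\delta$. Together with \eqref{c2}, we obtain
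\begin{equation}\label{zb}
\|z(t)\|_\Omega\le C\delta+C\alpha\big[\psi(T-t)+\omega\,m(T-t)\big].
\end{equation}
Since $\psi$ and $m$ are nonincreasing, \eqref{psi} implies
\begin{equation}\label{zs}
\int_0^T\|z(t)\|_\Omega\rd t+\tau\sum_{n=0}^{N-1}\|z(t_n)\|_\Omega\le C\delta .
\end{equation}

\medskip\noindent{\bf Step 2.} At the grid times, \eqref{opth} and \eqref{pert} have the form required in Lemma~\ref{stab}. Hence
\begin{equation}\label{l1}
\tau\sum_{j=0}^{N-1}\|U^*(t_j)-U^j\|_\Omega\le C\delta .
\end{equation}
Subtracting \eqref{opth} from \eqref{pert} at an arbitrary $t\in[0,T)$, we find
\begin{equation}\label{ptw}
\|Y(t)-Y_{h\tau}(t)\|_\Omega\le\|z(t)\|_\Omega+C\delta .
\end{equation}
Now (i) follows from \eqref{zb} and \eqref{psi}, and (ii) follows from \eqref{zs}.

\medskip\noindent{\bf Step 3.} By \eqref{mild} and \eqref{Xk}, the difference in (iii) equals
\begin{multline*}
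(S(t_n)-R^n)X_0+\int_0^{t_n}S(t_n-s)\eta(s)\rd s+\tau\sum_{j<n}R^{n-j}\big(U^*(t_j)-U^j\big)\\
+\sum_{j<n}\int_{I_j}\big[S(t_n-s)-R^{n-j}\big]U^*(t_j)\rd s .
\end{multline*}
The first three terms are bounded by $C\delta$, using \eqref{thomee}, Proposition~\ref{quad} and \eqref{l1}. In the last term, $\|U^*(t_j)\|_\Omega\le Cm(T-t_j)\le Cm(t_n-s)$. By Lemma~\ref{semi} in the operator norm and \eqref{elem}, this term is at most
\[
C\int_0^T\min\{1,\eps/x\}\,m(x)\rd x\le C\rho_*(\eps).\qedhere
\]
\end{proof}

The next result gives estimates in mean square over $(0,T)$ and uniformly in time. It also bounds the excess cost when $U_{h\tau}$ is applied to the exact equation.

\begin{corollary}\label{cor1}
Let the assumptions of Theorem~\ref{main} hold.

{\rm(i)} With $\delta_2=\delta+\alpha\eps^{1-\gamma}\Lg(\eps)^{1/2}$,
\[
\|U^*-U_{h\tau}\|_\UU\le C\delta_2,\qquad0\le\widehat\cJ(U_{h\tau})-\widehat\cJ(U^*)\le C\delta_2^2 .
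\]

{\rm(ii)} If $p=2$ and $\sup_t\E\|A\sigma(t)\|_2^2<\infty$, then
\[
\sup_{t\in[0,T)}\|Y(t)-Y_{h\tau}(t)\|_\Omega+\max_{1\le n\le N}\|X^*(t_n)-X^n\|_\Omega\le C\big(\eps\Lg(\eps)+\omega\big).
\]
\end{corollary}

\begin{proof}
(i) By \eqref{ptw}, \eqref{zb} and \eqref{psi}, $\|Y-Y_{h\tau}\|_\UU\le C\delta_2$. This also bounds $e=U_{h\tau}-U^*$. Since $Y_{h\tau}-U_{h\tau}\in\partial\varphi(U_{h\tau})$, we have $\varphi(U_{h\tau})-\varphi(U^*)\le(Y_{h\tau}-U_{h\tau},e)$. Expanding \eqref{red} and using \eqref{opt} gives
\[
\widehat\cJ(U_{h\tau})-\widehat\cJ(U^*)\le\E\int_0^T\frac12(e+\cB e,e)+(Y_{h\tau}-Y-e,e)\rd t\le C\|Y-Y_{h\tau}\|_\UU^2 .
\]

(ii) Here $\gamma=0$ and $m=1$, so $\|z_3(t)\|_\Omega\le C\omega$. By \eqref{c2}, $\|z_1(t)\|_\Omega\le C\eps$. By \eqref{apriori} and \eqref{c3},
\[
\|z_2(t)\|_\Omega\le C\int_0^T\|(B-B_{h\tau})(t,s)\|\rd s\le C\eps\Lg(\eps).
\]
So \eqref{ptw} gives the bound for $Y$. Lemma~\ref{semi} gives $\|G(t_n)-G^n\|_\Omega\le C(\eps+\omega)$, and Theorem~\ref{main}\,(iii) completes the proof.
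\end{proof}

The scheme of \cite{PW21} restricts the controls to $\VV_h^0$, so that $U^n=\Pi_h^0Y_{h\tau}(t_n)$. Its adjoint state nevertheless approximates $U^*=Y$ with second order in space.

\begin{corollary}\label{cor2}
Assume {\bf (A)} with $\gamma<\frac12$, and let $(X^*,Y)$ belong to {\bf SLQ} with $\varphi=0$. Let $(X^n,Y_{h\tau})$ belong to the discrete problem with $\VV_h^0$-valued controls. Then the bounds for $Y-Y_{h\tau}$ in Theorem~\ref{main}\,{\rm(i)}, {\rm(ii)} hold with $\delta=\eps+\omega$, and so does {\rm(iii)}.
\end{corollary}

\begin{proof}
Let $(X^\circ,Y^\circ)$ belong to the continuous problem in which $\varphi$ is the indicator function of $\VV_h^0$. Theorem~\ref{main} applies to it under {\bf (B2)}, uniformly in $h$, because $P(0)=\Pi_h^00=0$. It remains to show that $Y-Y^\circ$ and $X^*-X^\circ$ are of order $h^2$, uniformly in time.

Let $Q=\one-\Pi_h^0$, so that $\|Qv\|\le Ch\|A^{1/2}v\|$. Fix $\gamma'\in(\gamma,\frac12)$. Lemma~\ref{semi} gives $\|A^{1/2}B(s,r)\|_q\le C(2T-s-r)^{-1/2-\gamma}$. By \eqref{opt} and \eqref{ito}, it follows that
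\[
\|QY(s)\|_\Omega\le Ch\|A^{1/2}Y(s)\|_\Omega\le Ch(T-s)^{-\gamma'}.
\]
By self-adjointness, $\|B(t,s)Q\|\le Ch(T-s)^{-1/2}$ and $\|S(t-s)Q\|\le Ch(t-s)^{-1/2}$. As $Q^2=Q$, we obtain
\[
\|\cB QY(t)\|_\Omega+\Big\|\int_0^tS(t-s)QY(s)\rd s\Big\|_\Omega\le Ch^2 .
\]
Since $Y=-(\zeta+\E_t\cB QY)-\E_t\cB\Pi_h^0Y$, Lemma~\ref{stab} yields $\|Y(t)-Y^\circ(t)\|_\Omega\le Ch^2$. The two controls differ by $QY+\Pi_h^0(Y-Y^\circ)$, so \eqref{mild} gives the same bound for $X^*-X^\circ$.
\end{proof}

\section{Lower bounds for the approximation of the optimal control}\label{sec:lower}

\begin{theorem}\label{lower}
Let $\KK=\LL$, $\sigma=\one$, $\varphi=0$, $X_0=0$ and $\wX=0$, so that $\gamma=d/4$. There is $c>0$ such that the following holds for sufficiently small $\tau$ and $h$.

{\rm(i)} If the $\LL$-valued random variable $\Xi$ is measurable with respect to $W(t_1),\dots,W(t_N)$, then
\[
\|U^*(t_n)-\Xi\|_\Omega\ge
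\begin{cases}c\,\tau m(\tau)&\text{for }t_n\in[T/2,3T/4],\\ c\,\alpha\tau(T-t_n)^{-1/2-\gamma}&\text{for }t_n\in[T/2,T).\end{cases}
\]

{\rm(ii)} If the meshes are quasi-uniform and $\Xi$ is any $\VV_h^1$-valued random variable, then
\[
\|U^*(t)-\Xi\|_\Omega\ge c\,h^{\min\{2,\,3-d/2\}}\qquad\text{for }t\in[T/2,3T/4].
\]
\end{theorem}

In this example, the error of the scheme at grid times in $[T/2,3T/4]$ is therefore exactly of order $h^2+\tau$ for $d=1$, and $h^{3/2}+\tau^{3/4}$ for $d=3$. For $d=2$, the upper and lower bounds differ by at most a logarithmic factor. The weight at $T$ in Theorem~\ref{main}\,(i) is also sharp.

\begin{proof}
{\bf Step 1.} The functional \eqref{red} splits along the basis $\{\phi_k\}$ into scalar linear-quadratic problems. These are driven by the independent Brownian motions $\beta_k=(W,\phi_k)$. By the scalar Riccati feedback formula \cite[Chapter 6]{YZ}, $U^*(t)=\sum_ku_k(t)\phi_k$, where
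\[
u_k(t)=-\kappa_k(t)\int_0^tg_k(r)\rd\beta_k(r),\qquad g_k(r)=\exp\Big(-\int_r^t\big(\lambda_k+\kappa_k(s)\big)\rd s\Big),
\]
and $-\kappa_k'=1-2\lambda_k\kappa_k-\kappa_k^2$, $\kappa_k(T)=\alpha$. We have $0\le\kappa_k\le M$. With $\mu_k=\lambda_k+M\le C\lambda_k$, comparison gives
\begin{equation}\label{ric}
\kappa_k(t)\ge\frac{1-e^{-2\mu_k(T-t)}}{2\mu_k}+\alpha e^{-2\mu_k(T-t)},\qquad g_k'(r)\ge\lambda_kg_k(r)\ge\lambda_ke^{-\mu_k(t-r)}.
\end{equation}
In particular, $\kappa_k(t)\ge c/\lambda_k$ for $t\le3T/4$.

\medskip\noindent{\bf Step 2.} Let $t=t_n\ge T/2$. Given the grid values of $W$, the conditional variance of $\int_0^tg_k\rd\beta_k$ is $\sum_{j<n}\int_{I_j}|g_k-\bar g_{k,j}|^2\rd r$, where $\bar g_{k,j}$ is the mean of $g_k$ on $I_j$. By \eqref{ric}, this variance is at least
\[
\frac{\tau^3}{12}\lambda_k^2\sum_{i=1}^ne^{-2\mu_kt_i}\ge c\tau^2\lambda_k\qquad\text{if }\lambda_k\tau\le1 .
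\]
Hence
\[
\|U^*(t_n)-\Xi\|_\Omega^2\ge c\tau^2\sum_{\lambda_k\le1/\tau}\lambda_k\kappa_k(t_n)^2 .
\]
If $t_n\le3T/4$, the sum is at least $c\sum_{\lambda_k\le1/\tau}\lambda_k^{-1}\ge cm(\tau)^2$. For the second bound, keep only the modes with $\lambda_k\le\max\{\lambda_1,(T-t_n)^{-1}\}$. They satisfy $\kappa_k(t_n)\ge c\alpha$, so they contribute at least $c\alpha^2(T-t_n)^{-1-d/2}$ to the sum. This proves (i).

\medskip\noindent{\bf Step 3.} For $t\in[T/2,3T/4]$, \eqref{ric} gives $\E u_k(t)^2\ge c\lambda_k^{-3}$. The $u_k(t)$ are independent and centered, so
\[
\|U^*(t)-\Xi\|_\Omega^2\ge\|(\one-\Pi_h^1)U^*(t)\|_\Omega^2\ge c\sum_k\lambda_k^{-3}\|(\one-\Pi_h^1)\phi_k\|^2 .
\]
Let $n_h=\dim\VV_h^1\le Ch^{-d}$. From $\sum_k\|\Pi_h^1\phi_k\|^2=n_h$ we get $\sum_{k\le2n_h}\|(\one-\Pi_h^1)\phi_k\|^2\ge n_h$. The right-hand side above is thus at least $cn_h^{1-6/d}\ge ch^{6-d}$.

Finally, on some ball compactly contained in $D$, the function $\phi_1$ is smooth and $|\Delta\phi_1|\ge c$. On each element $K$ in this ball, Taylor expansion and scaling show that the $L^2(K)$-distance from $\phi_1$ to the affine functions is at least $ch^2|K|^{1/2}$. So the term $k=1$ is at least $ch^4$, and (ii) follows.
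\end{proof}

\begin{remark}
Keeping only the mode $k=1$ in this proof gives the lower bounds $c\tau$ and $ch^2$ for the scalar noise $\KK=\mathbb R$, $\sigma=\phi_1$. Hence the exponents are also optimal for trace-class noise. In both examples, $\|U^*(t)-\E_{t_n}U^*(t)\|_\Omega^2\ge c(t-t_n)$ for $t\in I_n$ with $t\le3T/4$. Adapted controls that are constant on each $I_n$ therefore have an error of at least $c\tau^{1/2}$ in $\UU$. This is why Corollary~\ref{cor1}\,(i) is stated for the interpolant $U_{h\tau}$.
\end{remark}

\end{document}
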